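# An Exact Sample-Size Criterion for Monte Carlo Proximal Splitting Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** HJ-Prox estimates a proximal operator by a weighted average of Gaussian samples, which lets splitting algorithms run on function values alone. Existing guarantees ask for exponentially many samples, implementations use a fixed number, and the true requirement has been unknown. We determine it for convex problems whose sampled term is Lipschitz. A single dimension-free series test on the temperatures and sample sizes is necessary and sufficient for almost sure convergence of fixed-step proximal gradient descent, Douglas–Rachford splitting, Davis–Yin splitting, and the primal–dual hybrid gradient method. In particular, sample sizes $N_k$ admit suitable temperatures if and only if $\sum_k 1/\log N_k<\infty$. We also identify what is computed when samples are too few. The estimator takes a proximal step confined to a ball, and the limits of the algorithm solve a problem in which the sampled term has lost part or all of its weight.

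**Keywords:** Proximal Operator, Operator Splitting, Hamilton–Jacobi, Monte Carlo, Zeroth-Order Optimization, Sample Complexity

## 1. Introduction

Splitting algorithms reduce a composite convex problem to proximal steps on its terms. HJ-Prox [3] estimates such a step from $N$ function values at a temperature $\delta$. Di, Chi, and Wu Fung [1] studied the standard splitting algorithms with this replacement, assuming that its integrals are evaluated exactly. They left open the effect of finite sampling and the joint choice of $N$ and $\delta$. Their sequel [2] gives sufficient conditions with exponentially large $N$, runs experiments with $N=1000$, and asks for a tighter theory.

We answer this question with a necessary and sufficient condition. Suppose one proximal step, of size $t$, is sampled. Each of the four algorithms in [1] converges almost surely on every problem with an $L$-Lipschitz sampled term exactly when

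$$
\sum_k\delta_k<\infty
\qquad\text{and}\qquad
\sum_k\sqrt{\delta_k}\;\psi\Big(\sqrt{2\log N_k}-L\sqrt{t/\delta_k}\Big)<\infty, \tag{1}
$$

where

$$
\psi(\omega)=\begin{cases}1+|\omega|,&\omega\le0,\\ e^{-\omega^2/2},&\omega>0.\end{cases}
$$

Thus the threshold is $N_k\approx\exp(tL^2/(2\delta_k))$, and (1) also decides every borderline case. Below the threshold, sampling introduces a bias that changes the problem being solved, and we describe the changed problem.

## 2. Background

Let $f,g,h$ be proper, lower semicontinuous, and convex, with $h$ additionally $\beta$-smooth. For $\min f+g+h$, Davis–Yin splitting (DYS) [11] with $0<t<2/\beta$ is

$$
p_1=\operatorname{prox}_{tf}(z),\qquad p_2=\operatorname{prox}_{tg}\big(2p_1-z-t\nabla h(p_1)\big),\qquad z^+=z+p_2-p_1. \tag{2}
$$

Taking $h=0$ gives Douglas–Rachford splitting (DRS). Taking $f=0$ and $p_1=z$ gives proximal gradient descent (PGD). For $\min f(x)+g(Ax)$, the primal–dual hybrid gradient method (PDHG) [12] has state $z=(x,y)$ and reads

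$$
\begin{aligned}
p_1&=\operatorname{prox}_{t_1g}(t_1y+Ax),& y^+&=y+(Ax-p_1)/t_1,\\
p_2&=\operatorname{prox}_{t_2f}\big(x-t_2A^\top(2y^+-y)\big),& x^+&=p_2,
\end{aligned} \tag{3}
$$

with $t_2\|A\|^2<t_1$. We include the usual extrapolation, which the display in [1] omits, and write the dual step through Moreau's identity.

In each case the map $T:z\mapsto z^+$ is averaged in a Hilbert norm $\|\cdot\|_M$, and $p_2$ is a minimizer whenever $z$ is a fixed point [13]. The norm is $\|z\|_M^2=\|z\|^2/t$ for (2), and $\|z\|_M^2=\|x\|^2/t_2+2\langle Ax,y\rangle+t_1\|y\|^2$ for (3). If a proximal call with step $t$ has input $a$ and output $p$, we call $v=(a-p)/t$ its *residual*.

### 2.1. Monte Carlo HJ-Prox

For $f:\mathbb R^n\to\mathbb R$ and $N\ge2$, the estimator of Osher, Heaton, and Wu Fung [3] is

$$
P(x)=\sum_{i=1}^Nw_iy_i,\qquad w_i=\frac{e^{-f(y_i)/\delta}}{\sum_je^{-f(y_j)/\delta}},\qquad y_i\overset{\text{iid}}{\sim}\mathcal N(x,t\delta I). \tag{4}
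$$

Its limit as $N\to\infty$ is denoted $\operatorname{prox}^\delta_{tf}(x)$. For convex $f$ it is known [2, 5, 6] that

$$
\|\operatorname{prox}^\delta_{tf}(x)-\operatorname{prox}_{tf}(x)\|\le\sqrt{nt\delta}. \tag{5}
$$

The closest earlier work is [2]. At fixed step size it proves almost sure convergence for Lipschitz terms under conditions that include $\sum\sqrt{\delta_k}<\infty$ and $N_k\ge8\alpha_k^{-1}\exp(2tL^2/\delta_k)$, with $\alpha_k$ summable. Naldi et al. [4] treat the proximal point method at fixed temperature. There, polynomially growing batches give convergence for a smoothed objective. Both papers give sufficient conditions only.

The behavior of a single weighted average has a longer history. Chatterjee and Diaconis [7] showed that importance sampling needs roughly $\exp(\mathrm{KL})$ samples, which suggests the exponent $tL^2/(2\delta)$. For linear $f$, the weights in (4) form Derrida's random energy model [8]. Gaussian integration by parts is a standard way to reach the quantity $\sum w_i^2$ in that model (see, e.g., [9]). The ball constraint caused by exponentially many samples also appears in kernel smoothing [10]. We use these ideas below. To our knowledge, no exact convergence criterion for the sampled splitting algorithms has been given.

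## 3. Finite-Sample HJ-Prox-based Operator Splitting

This section states the results, and the appendices contain the proofs. Summing the norms of the errors, as in [1, 2], is too lossy to give (1). We use the following classical theorem instead, in the manner of Combettes and Pesquet [15].

**Theorem 1 (Robbins–Siegmund [14]).** *Let $X_k\ge0$ be integrable and adapted to $(\mathcal F_k)$. If $\mathbb E[X_{k+1}\mid\mathcal F_k]\le(1+a_k)X_k+b_k$ for summable constants $a_k,b_k\ge0$, then $X_k$ converges almost surely to a finite limit.*

The effect of sampling is measured by one number. For independent standard normal $Z_1,\dots,Z_N$, set

$$
q(\Lambda,N)=\mathbb E\,\frac{\sum_ie^{2\Lambda Z_i}}{\big(\sum_ie^{\Lambda Z_i}\big)^2},\qquad \Lambda=L\sqrt{t/\delta},\qquad \omega=\sqrt{2\log N}-\Lambda .
$$

**Theorem 2 (Finite-Sample Error Bound).** *Let $f:\mathbb R^n\to\mathbb R$ be convex and $L$-Lipschitz. Put $p=P(x)$, $v=(x-p)/t$, and $q=q(\Lambda,N)$. For every $z$ and every $u\in\partial f(z)$,*

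$$
\mathbb E\langle v-u,\,p-z\rangle\ge-n\delta-qL\big(\|x-z\|+2tL\big). \tag{6}
$$

*In particular,*

$$
\mathbb E\|P(x)-\operatorname{prox}_{tf}(x)\|^2\le nt\delta+3t^2L^2q. \tag{7}
$$

*There are absolute constants $c,C,\Lambda_0>0$ such that, for $\Lambda\ge\Lambda_0$,*

$$
c\,\frac{\psi(\omega)}{\Lambda}-\frac1{\Lambda^2}\le q\le C\,\frac{\psi(\omega)}{\Lambda}+\frac{C}{\Lambda^2}. \tag{8}
$$

When $q$ is not small, the estimator still concentrates, but possibly around a different point. For $\rho\in[0,\infty]$, define

$$
\operatorname{prox}^{[\rho]}_{tf}(x)=\operatorname*{argmin}_{\|y-x\|\le\rho}\Big\{f(y)+\frac1{2t}\|y-x\|^2\Big\}.
$$

**Theorem 3 (HJ-Prox as a Ball-Constrained Step).** *Let $f$ be convex and $L$-Lipschitz, and put $\Delta=n(3+\log(1+\Lambda))$. For every $x$ there is a nonrandom $\rho\ge0$ such that*

$$
2t\delta(\log N-\Delta)\le\rho^2\le2t\delta\log N
\qquad\text{and}\qquad
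\mathbb E\exp\left(\frac{\|P(x)-\operatorname{prox}^{[\rho]}_{tf}(x)\|^2}{Cnt\delta}\right)\le2,
$$

*where $C$ is an absolute constant.*

We now turn to the algorithms. Fix one of PGD, DRS, DYS, and PDHG, its step sizes, the calls that are sampled, a constant $L>0$, and a dimension $n\ge2$.

A *schedule* is a deterministic sequence $(\delta_k,N_k)$ with $\delta_k>0$ bounded and $N_k\ge2$. At iteration $k$, each sampled call uses (4) with these parameters and fresh samples. A problem is *admissible* if the step-size restriction holds, $T$ has a fixed point, and each sampled term is $L$-Lipschitz. Terms handled exactly may take the value $+\infty$.

**Theorem 4 (Exact Criterion for PGD, DRS, DYS, and PDHG).** *Suppose one call is sampled, and let $t$ be its step size. For any schedule the following are equivalent.*

*(a) For every admissible problem and starting point, $z_k$ converges almost surely to a fixed point of $T$.*

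*(b) Condition (1) holds.*

*In that case the outputs $p_{2,k}$ converge almost surely to a minimizer. The implication (b) ⇒ (a), and this conclusion, also hold when both calls are sampled, with $t$ the larger step size.*

**Corollary 5 (Required Sample Growth).** *Given $(N_k)$, there are temperatures for which (a) holds if and only if*

$$
\sum_k\frac1{\log N_k}<\infty .
$$

*One may then take $\delta_k=2tL^2/\log N_k$.*

The next result describes the limits for any sample sizes and any choice of sampled calls.

**Theorem 6 (Limits of Undersampled Splitting).** *Consider an admissible problem and a schedule with $\delta_k\to0$.*

*(a) Suppose $z_k\to z_\infty$ in probability, and let $b\in[0,\infty]$ be a limit point of $\delta_k\log N_k$. Almost surely, $z_\infty$ is a fixed point of the exact algorithm for a problem in which each sampled term is multiplied by some $\theta_j\in[0,1]$. The corresponding residuals satisfy $t_j\|v_j\|^2/2\le b$, with equality if $\theta_j<1$.*

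*(b) Suppose $\sum_k\sqrt{\delta_k\log N_k}<\infty$. Let $T_0$ be the exact map for the problem with the sampled terms replaced by zero. If $T_0$ has a fixed point, then $z_k$ converges almost surely to one.*

The necessity proof for Theorem 4 uses problems with unbounded solution sets. If we exclude those and ask only that the iterates approach the solution set, the temperature may decrease slowly. The sampling threshold is unchanged, however, and the cost remains exponential in the inverse accuracy.

**Theorem 7 (Bounded Solution Sets).** *Suppose one call is sampled, with step $t$, and $\delta_k\to0$. Then $\mathbb E\operatorname{dist}(z_k,\operatorname{Fix}T)\to0$ for every starting point and every admissible problem with $\operatorname{Fix}T$ bounded if and only if*

$$
\liminf_k\ \delta_k\log N_k\ge tL^2/2. \tag{9}
$$

*Moreover, there is an admissible problem with a unique fixed point on which, for every such schedule satisfying (9), the sampled output at iteration $k$ has objective error at least*

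$$
(1-o_{\mathbb P}(1))\,\frac{ntL^2}{4\log N_k}.
$$

## 4. Examples

**Power schedules.** Let $\delta_k=k^{-\alpha}$ with $\alpha>0$. For $\gamma\ge0$, take

$$
N_k=\Big\lceil\exp\Big(\tfrac12\big(L\sqrt{t/\delta_k}+\sqrt{\gamma\log k}\big)^2\Big)\Big\rceil .
$$

Condition (1) holds exactly when $\alpha>1$ and $\alpha+\gamma>2$. The fixed-step conditions of [2] need $\alpha>2$ and a leading exponent four times as large. By Corollary 5, the growth $\log N_k\asymp k\log^2k$ suffices. No temperatures work with $\log N_k=O(k\log k)$.

**LASSO with a fixed sample size.** The experiments in [1] use $\delta_k=k^{-2.00001}$. With fixed or polynomially growing $N_k$, Theorem 6(b) applies. Sampled PGD for $\frac12\|Xx-y\|^2+\lambda\|x\|_1$ then converges almost surely to an unpenalized least-squares solution. For $\lambda>0$ and $X^\top y\ne0$, this is not a LASSO solution. The statement concerns the limit and does not rule out accurate early iterates.

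**Denoising.** Apply PGD with $t=1$ to $\frac12\|x-y\|^2+g(x)$, where $g$ is a total variation or fused LASSO penalty. Every call has input $y$. If $\delta_k\to0$ and $\delta_k\log N_k\to b$, Theorem 3 shows that the iterates converge in probability to $\operatorname{prox}_g^{[\sqrt{2b}]}(y)$. This is the solution $x^\star$ exactly when $b\ge\|x^\star-y\|^2/2$. For smaller $b$ it solves the problem with a weaker penalty.

## 5. Limitations and Future Work

The lower bounds concern the estimator (4) with fixed steps and predetermined schedules. They do not cover vanishing steps or proposals that adapt their center or covariance. Necessity in Theorem 4 is proved for one sampled call. When both calls of DRS are sampled, their biases can cancel, and we claim only sufficiency and Theorem 6.

The sampled terms are assumed Lipschitz, so constraints must be handled by exact projections. Finally, Theorem 6(a) identifies limits without asserting that they exist. Convergence for $0<b<tL^2/2$ remains to be understood.

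## 6. Conclusion

The series test (1) determines which schedules preserve the convergence guarantees of fixed-step splitting when a Lipschitz term is sampled. It enlarges the known range of valid schedules and shows that exponential dependence on $1/\delta_k$ cannot be removed by a better analysis. With too few samples, the estimator shortens the proximal step and the algorithm underweights the sampled term.

## Appendix A. Proof of the Finite-Sample Error Bound

Throughout, $\gamma_n$ is the standard Gaussian measure, and $\phi,\Phi$ are the standard normal density and distribution function. Write

$$
\sigma=\sqrt{t\delta},\qquad y_i=x+\sigma\xi_i,\qquad V(\xi)=f(x+\sigma\xi)/\delta,\qquad m_i=w_i(1-w_i).
$$

The function $V$ is convex and $\Lambda$-Lipschitz, and $\nabla_{\xi_i}w_i=-(\sigma/\delta)m_i\nabla f(y_i)$ almost everywhere. For any Lipschitz vector field $\Psi$, Gaussian integration by parts in $\xi_i$ gives

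$$
\frac1t\,\mathbb E\sum_iw_i\langle x-y_i,\Psi(y_i)\rangle
=\mathbb E\sum_im_i\langle\nabla f(y_i),\Psi(y_i)\rangle-\delta\,\mathbb E\sum_iw_i\operatorname{div}\Psi(y_i). \tag{10}
$$

Constant fields yield

$$
\mathbb Ev=\mathbb E\sum_im_i\nabla f(y_i). \tag{11}
$$

**Lemma 8 (Linear Functions Are Extremal).** *For every $\Lambda$-Lipschitz $V$, we have $\mathbb E\sum_iw_i^2\le q(\Lambda,N)$. In particular, $q$ is nondecreasing in $\Lambda$.*

*Proof.* Let $Q(z)=\inf\{s:\gamma_n(-V\le s)\ge\Phi(z)\}$, so that $-V(\xi)$ has the law of $Q(Z)$. By Gaussian isoperimetry [16], the closed $\varepsilon$-neighborhood of a set of measure at least $\Phi(z)$ has measure at least $\Phi(z+\varepsilon)$. Hence $0\le Q(z+\varepsilon)-Q(z)\le\Lambda\varepsilon$.

Put $d_i=\Lambda Z_i-Q(Z_i)$ and $w_i(s)\propto\exp(Q(Z_i)+sd_i)$ for $s\in[0,1]$. Both $d_i$ and $w_i(s)$ are ordered as the $Z_i$ are. Therefore

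$$
\frac{d}{ds}\sum_iw_i^2=\sum_{i,j}w_iw_j(w_i-w_j)(d_i-d_j)\ge0 .
$$

Compare $s=0$ with $s=1$ and take expectations. ∎

**Proof of (6) and (7).** The function $y\mapsto\langle(x-y)/t-u,\,y-z\rangle$ is concave. Jensen's inequality and (10) with $\Psi(y)=y-z$ give

$$
\mathbb E\langle v-u,p-z\rangle\ge\mathbb E\sum_im_i\langle\nabla f(y_i)-u,\,y_i-z\rangle-\mathbb E\sum_iw_i^2\langle u,y_i-z\rangle-n\delta .
$$

The first sum is nonnegative by monotonicity. In the second, write $y_i-z=(x-z)+\sigma\xi_i$. Another integration by parts gives

$$
\sigma\,\mathbb E\big[w_i^2\langle u,\xi_i\rangle\big]=-2t\,\mathbb E\big[w_i^2(1-w_i)\langle u,\nabla f(y_i)\rangle\big]\le2tL^2\,\mathbb Ew_i^2 .
$$

Now Lemma 8 and $\|u\|\le L$ imply (6). For (7), take $z=\operatorname{prox}_{tf}(x)$ and $u=(x-z)/t$. Then $v-u=(z-p)/t$ and $\|x-z\|\le tL$. ∎

To estimate $q$ we use the classical Gumbel-max construction. Let $E_i$ be independent unit exponentials, independent of the samples, and put $W_i=V(\xi_i)+\log E_i$. Let $I$ be the index of the smallest $W_i$, and let $S$ be the second smallest value. Define

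$$
K(y)=1-\exp(-e^y),\qquad F(s)=\int K(s-V)\,d\gamma_n,\qquad d\nu_s=\frac{K(s-V)}{F(s)}\,d\gamma_n .
$$

The function $K$ is increasing and log-concave, and

$$
\tfrac12\min(1,e^y)\le K(y)\le\min(1,e^y),\qquad 0\le K(y)-K'(y)\le\min(1,e^{2y}). \tag{12}
$$

**Lemma 9 (Law of the Selected Sample).** *We have $\mathbb P(I=i\mid\xi_1,\dots,\xi_N)=w_i$. Given $S$, the point $\xi_I$ has law $\nu_S$. Moreover, $\mathbb E[NF(S)]\le2$ and $\mathbb E[1/(NF(S))]=1$.*

*Proof.* Given the samples, the $e^{W_i}$ are independent exponentials with rates $e^{-V(\xi_i)}$. This proves the first claim.

The pairs $(\xi_i,W_i)$ are iid, and $W_i$ has the continuous distribution function $F$. Given $S=s$, the minimizing pair is therefore distributed as $(\xi_1,W_1)$ conditioned on $W_1<s$. Its first marginal is $\nu_s$.

Finally, $F(S)$ is the second smallest of $N$ uniform variables. Integrating against its density $N(N-1)u(1-u)^{N-2}$ gives the two moments. ∎

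**Proof of (8).** Take $n=1$ and $V(\xi)=-\Lambda\xi$, with $\Lambda$ large. Put $R=\sqrt{2\log N}=\Lambda+\omega$. By (11),

$$
\mathbb E\sum_iw_iZ_i=\Lambda(1-q). \tag{13}
$$

*Lower bound.* The left side of (13) is at most $\mathbb E\max_iZ_i\le R$. So $q\ge-\omega/\Lambda$, which settles the case $\omega\le-1$. If $\omega\ge\Lambda^{1/3}$, then $\psi(\omega)/\Lambda\le\Lambda^{-2}$ and there is nothing to prove.

In the remaining range, let $X_i=e^{\Lambda Z_i-\Lambda^2/2}$, which has mean one. The event $X_1\ge N$ is the event $Z_1\ge z_0$, where $z_0=\Lambda+\omega+\omega^2/(2\Lambda)$. Independently, $\sum_{i\ge2}X_i\le2N$ with probability at least $1/2$. When both events occur, $w_1\ge1/3$. Since $N\phi(z_0)=\phi(z_0-\Lambda)$,

$$
q=N\,\mathbb Ew_1^2\ge\frac{N\Phi(-z_0)}{18}\ge\frac{\phi(z_0-\Lambda)}{18(1+z_0)}\ge c\,\frac{\psi(\omega)}{\Lambda}.
$$

The last step uses $(z_0-\Lambda)^2\le\omega^2+2$ and $z_0\le2\Lambda$.

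*Upper bound.* If $R<3\Lambda/4$, then $\psi(\omega)/\Lambda\ge1/4$ and $q\le1$ suffices. Assume $R\ge3\Lambda/4$.

Integration by parts shows that $\nu_s$ has mean $\Lambda F'(s)/F(s)$. By Lemma 9 and (13),

$$
q=\mathbb EJ(S),\qquad J=1-F'/F\in[0,1].
$$

As a convolution of log-concave functions, $F$ is log-concave. Hence $J$ is nondecreasing.

Let $\mathcal M(y)=\Phi(-y)/\phi(y)$ be the Mills ratio. Completing the square gives

$$
\mathbb E\min\big(1,e^{\lambda(Z-z)}\big)=\phi(z)\big[\mathcal M(z)+\mathcal M(\lambda-z)\big]\qquad(\lambda>0).
$$

We use the standard bounds $\mathcal M(y)\le1/y$ for $y>0$ and $1/\mathcal M(-y)\le\psi(y)$ for all $y$. Together with (12), they give, for $\Lambda/2\le z\le3\Lambda/2$,

$$
J(-\Lambda z)\le2\,\frac{\mathcal M(z)+\mathcal M(2\Lambda-z)}{\mathcal M(\Lambda-z)}\le\frac{8\psi(z-\Lambda)}{\Lambda}. \tag{14}
$$

Choose $\eta=\Lambda^{-1/2}$ and $z=\min(R-\eta,\Lambda+\sqrt\Lambda)$, which lies in this range. By (12), $F(-\Lambda z)\ge\frac12\Phi(\eta-R)$. Markov's inequality for $F(S)$ now gives

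$$
\mathbb P(S>-\Lambda z)\le\frac{4}{N\Phi(\eta-R)}\le CRe^{-R\eta}\le\Lambda^{-2}.
$$

If $z=\Lambda+\sqrt\Lambda$, then $\psi(z-\Lambda)=e^{-\Lambda/2}$. Otherwise $\omega\le2\sqrt\Lambda$. Since $\log\psi$ is $2\sqrt\Lambda$-Lipschitz on $(-\infty,2\sqrt\Lambda]$, we then have $\psi(z-\Lambda)=\psi(\omega-\eta)\le e^2\psi(\omega)$. Substituting into (14) and using $q\le J(-\Lambda z)+\mathbb P(S>-\Lambda z)$ proves the bound. ∎

## Appendix B. Proof of the Ball-Constrained Approximation

Call a probability measure $\alpha$ *strongly log-concave* if it has a log-concave density with respect to $\gamma_n$, and write $\bar\alpha$ for its mean. Every $1$-Lipschitz function $H$ then satisfies $\mathbb E_\alpha e^{\lambda(H-\mathbb E_\alpha H)}\le e^{\lambda^2/2}$ [16].

If another probability measure satisfies $\alpha'\le B\alpha$, Jensen's inequality gives $e^{\langle u,\bar\alpha'-\bar\alpha\rangle}\le Be^{\|u\|^2/2}$ for all $u$. Taking $u=\bar\alpha'-\bar\alpha$ yields

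$$
\exp\big(\|\bar\alpha'-\bar\alpha\|^2/2\big)\le B. \tag{15}
$$

**Proof of Theorem 3.** The integral $\int e^{-(V-s)_+}d\gamma_n$ increases continuously from $0$ to $1$ as $s$ increases. Choose $s$ so that it equals $1/N$, and put

$$
d\alpha=Ne^{-(V-s)_+}d\gamma_n,\qquad U(\xi)=(V(\xi)-s)_++\tfrac12\|\xi\|^2,\qquad \zeta=\operatorname{argmin}U .
$$

*Step 1: the estimator concentrates at $x+\sigma\zeta$.* The measures $\alpha$ and $\nu_S$ are strongly log-concave. By (12), $\nu_S\le\alpha/(NF(S))$ when $S\le s$, and $\alpha\le2NF(S)\nu_S$ when $S>s$. Lemma 9 and (15) give

$$
\mathbb E\exp\big(\|\bar\nu_S-\bar\alpha\|^2/2\big)\le5 .
$$

Decompose

$$
\xi_I-\zeta=(\xi_I-\bar\nu_S)+(\bar\nu_S-\bar\alpha)+(\bar\alpha-\zeta).
$$

We bound each term in the norm $\|X\|_{\mathrm{sg}}=\inf\{a>0:\mathbb Ee^{\|X\|^2/a^2}\le2\}$. The first is at most $C\sqrt n$, by concentration under $\nu_S$. The second is at most $C$, by the last display. The third is at most $C\sqrt n$, by (5) applied to $(V-s)_+$ with $t=\delta=1$.

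Since $P(x)=x+\sigma\,\mathbb E[\xi_I\mid\xi_1,\dots,\xi_N]$, Jensen's inequality gives $\|P(x)-x-\sigma\zeta\|_{\mathrm{sg}}\le C\sigma\sqrt n$.

*Step 2: the value of $U(\zeta)$.* We have $1/N=(2\pi)^{-n/2}\int e^{-U}$. Strong convexity of $U$ therefore gives $U(\zeta)\le\log N$.

The optimality condition for $\zeta$ gives $\|\zeta\|\le\Lambda$, so

$$
U(\zeta+y)\le U(\zeta)+2\Lambda\|y\|+\tfrac12\|y\|^2 .
$$

On the cube $\|y\|_\infty\le1/(1+\Lambda)$, the right side is at most $U(\zeta)+5n/2$. Integrating over this cube gives $U(\zeta)\ge\log N-\Delta$.

*Step 3: identification of $\zeta$.* Suppose $V(\zeta)>s$. Then $\zeta$ is a local, and hence global, minimizer of $V+\frac12\|\cdot\|^2$. Also $\|\zeta\|^2\le2\log N$ by Step 2. Take $\rho=\sigma\sqrt{2\log N}$.

Suppose instead that $V(\zeta)\le s$. Then $\zeta$ is the unique point of least norm in $\{V\le s\}$. Every other $\xi$ with $\|\xi\|\le\|\zeta\|$ has $V(\xi)>s$, and so

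$$
V(\xi)+\tfrac12\|\xi\|^2=s+U(\xi)\ge s+U(\zeta)\ge V(\zeta)+\tfrac12\|\zeta\|^2 .
$$

Take $\rho=\sigma\|\zeta\|$. Since $U(\zeta)=\|\zeta\|^2/2$, Step 2 gives the required bounds on $\rho$.

In both cases $x+\sigma\zeta=\operatorname{prox}^{[\rho]}_{tf}(x)$. ∎

## Appendix C. Sufficiency of the Criterion

Write $\Lambda_k=L\sqrt{t/\delta_k}$ and $q_k=q(\Lambda_k,N_k)$. Since $\Lambda_k^{-2}=\delta_k/(tL^2)$, estimate (8) shows that (1) is equivalent to

$$
\sum_k(\delta_k+q_k)<\infty. \tag{16}
$$

From now on, constants may depend on the problem and the algorithm. Fix $z^\star\in\operatorname{Fix}T$, and let a tilde denote the difference between a quantity and its value in the exact iteration at $z^\star$. The next lemma is the usual energy estimate, recorded for arbitrary outputs of the calls.

**Lemma 10 (One-Step Inequality).** *There is $c>0$ such that, for any outputs $p_1,p_2$ with residuals $v_1,v_2$,*

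$$
\|\tilde z^+\|_M^2\le\|\tilde z\|_M^2-c\|z^+-z\|_M^2-2\sum_{j=1}^2\langle\tilde v_j,\tilde p_j\rangle .
$$

*Proof.* Put $d=z^+-z$, so that $\|\tilde z^+\|_M^2=\|\tilde z\|_M^2-\|d\|_M^2+2\langle d,\tilde z^+\rangle_M$.

For (2), let $r=\nabla h(p_1)-\nabla h(p_1^\star)$. Then $d=\tilde p_2-\tilde p_1=-t(\tilde v_1+\tilde v_2+r)$ and $\tilde z^+=\tilde p_2+t\tilde v_1$. Hence

$$
\langle d,\tilde z^+\rangle_M=-\sum_j\langle\tilde v_j,\tilde p_j\rangle-\langle r,\tilde p_2\rangle .
$$

Cocoercivity gives $\langle r,\tilde p_2\rangle\ge\|r\|^2/\beta+\langle r,d\rangle\ge-\beta\|d\|^2/4$. The claim follows with $c=1-t\beta/2$.

For (3), we have $\tilde v_1=\tilde y^+$, $\tilde p_2=\tilde x^+$, and

$$
\tilde p_1=A\tilde x^+-Ad_x-t_1d_y,\qquad \tilde v_2=-A^\top\tilde y^+-A^\top d_y-d_x/t_2 .
$$

Thus $\sum_j\langle\tilde v_j,\tilde p_j\rangle=-\langle d,\tilde z^+\rangle_M$, and $c=1$ works. ∎

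**Proof of Theorem 4, (b) ⇒ (a).** Let $\mathcal F_k$ be the history before iteration $k$. Let $e_{j,k}$ be the output of call $j$ minus the exact proximal point of its actual input. The maps in (2) and (3) are Lipschitz, so (7) and the monotonicity of $q$ give

$$
\|z_{k+1}-Tz_k\|_M\le C\sum_j\|e_{j,k}\|,\qquad \mathbb E\big[\|e_{j,k}\|^2\mid\mathcal F_k\big]\le C(\delta_k+q_k). \tag{17}
$$

In particular, each input has conditional expected norm at most $C(1+\|\tilde z_k\|_M)$.

In Lemma 10, an exact call has $\langle\tilde v_j,\tilde p_j\rangle\ge0$. For a sampled call, apply (6) conditionally on its input, with $(z,u)=(p_j^\star,v_j^\star)$. This gives

$$
\mathbb E\big[\|\tilde z_{k+1}\|_M^2+c\|z_{k+1}-z_k\|_M^2\mid\mathcal F_k\big]\le(1+Cq_k)\|\tilde z_k\|_M^2+C(\delta_k+q_k). \tag{18}
$$

By (16) and Theorem 1, $\|z_k-z^\star\|_M$ converges almost surely. Using a countable dense subset of $\operatorname{Fix}T$, we may assume that this holds for all $z^\star$ simultaneously.

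Taking expectations in (18) shows that $\mathbb E\|\tilde z_k\|_M^2$ is bounded and that $\sum_k\mathbb E\|z_{k+1}-z_k\|_M^2<\infty$. By (17), also $\sum_k\mathbb E\|e_{j,k}\|^2<\infty$. So, almost surely, $z_k$ is bounded, $e_{j,k}\to0$, and $z_k-Tz_k\to0$.

Any cluster point $z_\infty$ is therefore a fixed point. The sequence $\|z_k-z_\infty\|_M$ converges and has a subsequence tending to zero, so $z_k\to z_\infty$. Since $e_{j,k}\to0$, the outputs converge to the exact outputs at $z_\infty$. ∎

## Appendix D. Necessity of the Criterion

Our test problems have the form $\varphi+\ell$, where $\varphi$ is the sampled term and $\ell$ is smooth and handled exactly. In PGD and DYS we take $h=\ell$ and set any remaining term to zero. In DRS, $\ell$ is the other proximal term. In PDHG we take $A=\varepsilon I$ with $\varepsilon>0$ small, and we set $(f,g)=(\varphi,\ell(\cdot/\varepsilon))$ or $(f,g)=(\ell(\varepsilon\,\cdot),\varphi)$ according to which call is sampled.

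Let $a_k$ and $v_k$ be the input and residual of the sampled call.

**Lemma 11 (Residuals Telescope).** *Let $\ell=\langle u,\cdot\rangle$. If $z_k$ converges, then $a_k$ is bounded and $\sum_k(v_k+u)$ converges.*

*Proof.* With one sampled call, $a_k$ is a continuous function of $z_k$. In (2), $z_{k+1}-z_k=-t(v_k+u)$. In (3) with $f$ sampled, $y_k=u/\varepsilon$ after the first update, and then $x_{k+1}-x_k=-t_2(v_k+u)$. In (3) with $g$ sampled, $y_{k+1}=v_k$, and

$$
x_{k+1}-x_k=-t_2\varepsilon(v_k+u)-t_2\varepsilon(y_{k+1}-y_k).
$$

In each case the series telescopes. ∎

**Proof of Theorem 4, (a) ⇒ (b).** We prove (16). The examples use at most two coordinates, and additional coordinates do not affect them.

*Step 1: $q_k\to0$.* In one dimension, take $\varphi(y)=Ly$ and $\ell(y)=-Ly$. The residual does not depend on the input, so the $v_k$ are independent. By (11) and (7),

$$
\mathbb E(v_k-L)=-Lq_k,\qquad \mathbb E(v_k-L)^2\le\delta_k/t+3L^2q_k. \tag{19}
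$$

Lemma 11 gives $v_k-L\to0$ almost surely. The second moments are bounded, so the means tend to zero as well.

*Step 2: $\sum\delta_k<\infty$.* On $\mathbb R^2$, take $\ell=0$ and

$$
\varphi(y)=\tfrac L2\big(\|y\|-y^{(1)}\big).
$$

This function is convex and $L$-Lipschitz, and it is minimized on a ray. We show that sampling pushes the iterates along the ray.

Consider one call with input $\|a\|\le B$, temperature $\delta\le\delta_{\max}:=\sup_k\delta_k$, and $q\le1/8$. Put

$$
D=\mathbb E\sum_im_i\big(y_i^{(2)}/\|y_i\|\big)^2 .
$$

Since $1-\cos\vartheta\ge\frac12\sin^2\vartheta$, identity (11) gives $\mathbb Ev^{(1)}\le-LD/4$. We claim that

$$
D\ge c_B\,\delta, \tag{20}
$$

where $c_B>0$ depends only on $B,t,L,\delta_{\max}$.

Let $H=\{z\in\mathbb R:|a^{(2)}+\sigma z|\ge\sigma/2\}$, so that $\gamma_1(H)\ge0.6$. Stein's equation $\chi'(z)-z\chi(z)=\mathbf 1_H(z)-\gamma_1(H)$ has an absolutely continuous solution with $|\chi|\le2$ and $|\chi'|\le2$ [17, Theorem 3.3.1]. Apply (10) to $\Psi(y)=\chi((y^{(2)}-a^{(2)})/\sigma)\,e_2$. With $I$ as in Lemma 9, the Cauchy–Schwarz inequality gives

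$$
\big|\mathbb P(\xi_I^{(2)}\in H)-\gamma_1(H)\big|
=\frac t\sigma\Big|\mathbb E\sum_im_i\,\partial_2\varphi(y_i)\,\chi(\xi_i^{(2)})\Big|\le\frac{tL\sqrt D}{\sigma}.
$$

If $\sqrt D\ge\sigma/(10tL)$, then (20) holds. Otherwise $\mathbb P(|y_I^{(2)}|\ge\sigma/2)\ge1/2$.

In the latter case, put $\mu^2=\mathbb E\|y_I-a\|^2$. Identity (10) with $\Psi(y)=y-a$ gives $\mu^2\le2\sigma^2+tL\mu$, so $\mu\le tL+\sqrt2\sigma$. Hence $\mathbb P(\|y_I\|>B')\le1/8$ for $B'=B+3(tL+\sqrt{2t\delta_{\max}})$. Since $m_i=w_i-w_i^2$, Lemma 8 gives

$$
D\ge\frac{\sigma^2}{4B'^2}\Big(\mathbb P\big(|y_I^{(2)}|\ge\sigma/2,\ \|y_I\|\le B'\big)-q\Big)\ge\frac{\sigma^2}{16B'^2}.
$$

This proves (20).

Now suppose that $\Gamma_k=\sum_{j\le k}\delta_j\to\infty$. Theorem 3 gives $\operatorname{Var}(v_k^{(1)}\mid\mathcal F_k)\le C\delta_k$, and $\sum_k\delta_k/\Gamma_k^2<\infty$. The martingale convergence theorem and Kronecker's lemma give

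$$
\frac1{\Gamma_k}\sum_{j\le k}\Big(v_j^{(1)}-\mathbb E\big[v_j^{(1)}\mid\mathcal F_j\big]\Big)\to0\quad\text{almost surely.}
$$

By Step 1 and (20), on the event $\sup_k\|a_k\|\le B$ the conditional means are eventually at most $-Lc_B\delta_j/4$. So $\sum_jv_j^{(1)}=-\infty$ almost surely on that event. Letting $B$ run through the integers contradicts (a) and Lemma 11.

*Step 3: $\sum q_k<\infty$.* Return to the example of Step 1, and suppose $Q_k=\sum_{j\le k}q_j\to\infty$. By (19) and Step 2, the sum $\sum_{j\le k}(v_j-L)$ has mean $-LQ_k$ and variance at most $C+3L^2Q_k$. By Chebyshev's inequality it tends to $-\infty$ in probability. This again contradicts (a) and Lemma 11. ∎

**Proof of Corollary 5.** If (1) holds, the terms of its second series tend to zero. Hence $(L\sqrt t-\sqrt{2\delta_k\log N_k})_+\to0$. So $1/\log N_k\le4\delta_k/(tL^2)$ for large $k$, and this is summable.

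Conversely, let $\sum1/\log N_k<\infty$ and $\delta_k=2tL^2/\log N_k$. The first series in (1) converges. The argument of $\psi$ equals $\Lambda_k$, and $\psi(\Lambda_k)\le1/\Lambda_k$. The terms of the second series are therefore $O(\delta_k)$. ∎

## Appendix E. Limits of Undersampled Splitting

**Proof of Theorem 6.** The map $(x,\rho)\mapsto\operatorname{prox}^{[\rho]}_{tf}(x)$ is continuous on $\mathbb R^n\times[0,\infty]$. Indeed, the ball varies continuously, the minimizer is unique, and the constraint has no effect for $\rho\ge tL$.

For $0<\rho<\infty$, the optimality condition is $0\in\partial f(y)+(1/t+\lambda)(y-x)$, with $\lambda\ge0$ and $\lambda=0$ unless $\|y-x\|=\rho$. Therefore

$$
\operatorname{prox}^{[\rho]}_{tf}(x)=\operatorname{prox}_{t\theta f}(x),\qquad \theta=\frac1{1+t\lambda}, \tag{21}
$$

and $\theta<1$ forces $\|y-x\|=\rho$. The same holds for $\rho=0$ with $\theta=0$, and for $\rho=\infty$ with $\theta=1$.

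(a) Let $T_b$ be the map in which each sampled call is replaced by its ball-constrained version of radius $\sqrt{2t_jb}$. Pass to a subsequence along which $\delta_k\log N_k\to b$. Since $\delta_k\Delta_k\to0$, the radii in Theorem 3 tend to $\sqrt{2t_jb}$ uniformly in the input. The errors in that theorem tend to zero in probability, also uniformly in the input.

Applying continuity to the calls in order gives $z_{k+1}\to T_bz_\infty$ in probability along the subsequence. Hence $z_\infty=T_bz_\infty$ almost surely. Now apply (21) to each sampled call at $z_\infty$.

(b) Theorem 3 gives $\mathbb E\|P(x)-x\|\le\sqrt{2t\delta\log N}+C\sqrt{nt\delta}$ for every $x$. Consequently $\sum_k\|z_{k+1}-T_0z_k\|_M<\infty$ almost surely. In finite dimensions, the iterates of an averaged map with a fixed point converge to a fixed point under summable perturbations [18]. ∎

## Appendix F. Bounded Solution Sets

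**Proof of Theorem 7.** *Sufficiency.* By (8), condition (9) and $\delta_k\to0$ imply $q_k\to0$. Let $e=P(x)-\operatorname{prox}_{tf}(x)$, computed with the parameters of iteration $k$. By (7), $\mathbb Ee\to0$ uniformly in $x$. By Theorem 3, $\|e-\mathbb Ee\|_{\mathrm{sg}}\le C\sqrt{nt\delta_k}$. Thus, for each $\lambda>0$,

$$
\sup_x\mathbb Ee^{\lambda\|e\|}\ \text{ is finite for every }k\text{ and tends to }1. \tag{22}
$$

Let $d(z)$ be the distance to $\operatorname{Fix}T$ in the norm $\|\cdot\|_M$, and fix $\eta>0$. The continuous functions $d\circ T^m$ decrease to zero on the compact set $\{d\le2\eta\}$. By Dini's theorem, there is $m$ such that $d\circ T^m\le\eta$ on this set. A point $z$ outside the set lies within distance $d(z)-2\eta$ of it. Since $T$ is nonexpansive,

$$
d(T^mz)\le\eta+(d(z)-2\eta)_+\qquad\text{for all }z.
$$

Put $X_k=(d(z_k)-2\eta)_+$ and $\epsilon_k=\|z_{k+m}-T^mz_k\|_M$. Then $X_{k+m}\le(X_k-\eta+\epsilon_k)_+$.

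Take $\lambda=(\log4)/\eta$. By (17), (22), and successive conditioning, $\mathbb E[e^{\lambda\epsilon_k}\mid\mathcal F_k]\le2$ for large $k$. Hence

$$
\mathbb Ee^{\lambda X_{k+m}}\le1+\tfrac12\,\mathbb Ee^{\lambda X_k}.
$$

These expectations are finite by (22), so their upper limit is at most $2$. Jensen's inequality gives $\limsup_k\mathbb E\,d(z_k)\le5\eta/2$. Since $\eta$ was arbitrary, the claim follows.

*Necessity.* Use the construction of Appendix D with $\varphi(y)=L\|y\|$ and $\ell(y)=\frac\kappa2\|y-(2L/\kappa)e_1\|^2$, where $0<\kappa t<1$. For $\theta\in[0,1]$, the problem $\theta\varphi+\ell$ has the unique minimizer $y_\theta=(2-\theta)Le_1/\kappa$. The residual of $\theta\varphi$ there is $\theta Le_1$.

The corresponding fixed point $z_\theta$ is unique and depends injectively on $\theta$. In (2) it equals $y_\theta$ or $y_\theta\pm t\theta Le_1$. In (3) its primal part is a fixed nonzero multiple of $y_\theta$.

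By hypothesis, $z_k$ converges in probability to $z_\theta$ with $\theta=1$. Theorem 6(a) and injectivity then give $tL^2/2\le b$ for every limit point $b$. This is (9).

*The error bound.* Take $\ell=0$ and

$$
\varphi(y)=\kappa\sum_{j=1}^n\max\big(y^{(j)},-2y^{(j)}\big),\qquad \kappa=\frac{L}{8\sqrt n}.
$$

This function is $L/4$-Lipschitz, and the only fixed point is $0$. By sufficiency, $a_k\to0$ in probability.

Substituting $y^{(j)}=\delta s$ shows that the $j$th coordinate of $\operatorname{prox}^\delta_{t\varphi}(a)/\delta$ is the mean of the density proportional to

$$
\exp\Big(-\kappa\max(s,-2s)+\frac{sa^{(j)}}t-\frac{\delta s^2}{2t}\Big).
$$

As $(a,\delta)\to0$, this mean tends to $1/(2\kappa)$ by dominated convergence. Hence $\varphi(\operatorname{prox}^{\delta_k}_{t\varphi}(a_k))/\delta_k\to n/2$ in probability.

It remains to check that the sampling error is $o_{\mathbb P}(\delta_k)$. Let $G=e^{-V}/\int e^{-V}d\gamma_n$ and $\mu=\int\xi\,G\,d\gamma_n$. Then

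$$
P(a)-\operatorname{prox}^\delta_{t\varphi}(a)=\sigma\,\frac{N^{-1}\sum_iG(\xi_i)(\xi_i-\mu)}{N^{-1}\sum_iG(\xi_i)} .
$$

The function $\log G$ is $\Lambda/4$-Lipschitz with nonpositive mean, so $\mathbb EG^4\le e^{\Lambda^2/2}$. Integration by parts gives $\|\mu\|\le\Lambda/4$. By (9), $N\ge e^{\Lambda^2/3}$ for large $k$.

The numerator has mean zero and the denominator has mean one. By the Cauchy–Schwarz inequality, both have variance at most $C(n+\Lambda^2)e^{-\Lambda^2/12}$, uniformly in $a$. Since $\Lambda^2=tL^2/\delta$, the sampling error is $o_{\mathbb P}(\delta)$.

The sampled output therefore has objective error $(1+o_{\mathbb P}(1))\,n\delta_k/2$. By (9), $\delta_k\ge(1-o(1))\,tL^2/(2\log N_k)$, which gives the stated bound. ∎
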